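# Convergence and Complexity of Platt's Original SMO Algorithm for SVM Classifier Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Platt's SMO algorithm, with its single threshold and its own pair selection heuristics, is shown to stop after finitely many steps at a $\tau$-optimal solution. The assumptions are a positive semidefinite kernel, a tolerance $\tau>0$, and exact arithmetic with no minimum step length. For fixed $C$, $\tau$ and kernel bound, the expected number of steps on $l$ examples is $O(l^3)$. It is also shown that the two-loop heuristic of SMO is exponential in the worst case. There are ordered training sets on which Platt's algorithm and both modifications of Keerthi et al., started at zero with a linear kernel, make $2^{\Omega(l)}$ full passes for every sufficiently small $\tau$.

## 1 Introduction.

The SMO algorithm (Platt, 1998) trains a support vector machine by changing two multipliers at a time. Platt based its convergence on a theorem of Osuna et al. (1997), which shows only that the objective decreases. Keerthi et al. (2001) replaced Platt's single threshold by two, and Keerthi and Gilbert (2002) proved that every algorithm which uses only $\tau$-violating pairs terminates. Takahashi and Nishi (2005) closed a gap in that proof. The result covers the two modified algorithms but not the original one. Platt's algorithm tests one example against a threshold that may be misleading, and may then accept any partner that gives some decrease.

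Later analyses also place conditions on the selected pair. Lin (2002) and Chen et al. (2006) need a pair whose violation is maximal or is controlled by the maximal one. The polynomial bounds of Hush et al. (2006) and List and Simon (2007) concern specially designed rules, and the rates of List and Simon (2009) concern approximate steepest descent. Steps cut short by a bound are a known obstacle even for greedy rules (Lacoste-Julien and Jaggi, 2015; Ramesh et al., 2023). We know of no termination proof for Platt's algorithm. Our first theorem supplies one, together with a polynomial bound on the expected number of steps.

Our second theorem concerns the heuristic that all three algorithms share. They optimize the non-bound multipliers, make one full pass over the data, and repeat. The premise, noted by Keerthi and Gilbert, is that the bound multipliers are usually easy to identify. We show that this can take exponentially many passes. For Platt's algorithm it does so even if the problems over the non-bound multipliers are solved exactly.

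The closest lower bounds are those for the simplex method (Klee and Minty, 1972), SVM regularization paths (Gärtner et al., 2012) and Wolfe's method (De Loera et al., 2020). Those procedures admit one variable at a time, whereas a pass of SMO offers a step to every violator. We build a training set on which all but one of these offers come to nothing.

Section 2 describes the algorithms and states the two theorems. Section 3 classifies the minimization steps, and section 4 proves convergence. Sections 5 and 6 prove the lower bound. Extensions and closing remarks are in sections 7 and 8.

## 2 Platt's SMO and Its Convergence.

Let $\phi_1,\dots,\phi_l$ be feature vectors with $\|\phi_i\|\le R$, let $y_i\in\{+1,-1\}$ be their labels, and let $0<C<\infty$. The dual problem is

$$\min f(\alpha)=\tfrac12\|w\|^2-\sum_i\alpha_i,\quad w=\sum_i\alpha_iy_i\phi_i,\qquad\text{s.t. } 0\le\alpha_i\le C,\ \ \sum_iy_i\alpha_i=0. \qquad (QP)$$

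Put $u_i=\alpha_i$ if $y_i=1$ and $u_i=C-\alpha_i$ if $y_i=-1$. The constraints say that $0\le u_i\le C$ and that $\sum_i u_i$ is constant. The derivative of $f$ with respect to $u_i$ is

$$F_i=\langle w,\phi_i\rangle-y_i .$$

An index $i$ is *free* if $0<u_i<C$ and *bound* otherwise. The *spread* is the largest difference between the values of $F$ at two free indices.

The ordered pair $(i,j)$ is *violating* if $u_i<C$, $u_j>0$ and its *violation* $v=F_j-F_i$ is positive. It is *$\tau$-violating* if $v>\tau$. A feasible point with no $\tau$-violating pair is *$\tau$-optimal*. The *step* on a violating pair minimizes $f$ over the two variables. It moves the amount

$$t=\min\{v/\eta,\ C-u_i,\ u_j\},\qquad \eta=\|\phi_i-\phi_j\|^2,\tag{1}$$

from the *giver* $j$ to the *receiver* $i$, where $v/0=\infty$. We call $t$ the length of the step, and we call the step *unclipped* if $t=v/\eta$.

Platt's algorithm keeps a threshold $\beta$. Write $\sigma=\tau/2$ for his tolerance parameter. An index $i$ is *flagged* if

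$$(u_i<C\ \text{ and }\ F_i<\beta-\sigma)\qquad\text{or}\qquad(u_i>0\ \text{ and }\ F_i>\beta+\sigma).$$

A *visit* to an unflagged index does nothing. A visit to a flagged index $i$ tries partners in three stages.

1. If there are at least two free indices, try the free index with the largest $F$ when $F_i<\beta$, and the one with the smallest $F$ when $F_i>\beta$. Ties are broken arbitrarily.
2. Try all free indices, cyclically from a random position.
3. Try all indices, cyclically from a freshly drawn uniform position.

The first partner that forms a violating pair with $i$, in either order, is used for a step, and the visit ends. After a step, $\beta$ becomes the new value of $F$ at a member of the pair that is now free. If neither member is free, $\beta$ becomes the mean of their two new values.

**Algorithm SMO.** *Let $\tau>0$ be given.*

0. Set $\alpha=0$ and $\beta=0$.
1. (Full pass.) Visit $1,\dots,l$ in order. If no step was taken, stop.
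2. (Inner loop.) Run through the indices, visiting those that are free. Repeat until such a run takes no step. Go to step 1.

This is Platt's pseudocode in exact arithmetic. As in the analysis of Keerthi and Gilbert, the round-off safeguards, such as the rejection of very short steps, are left out. If $\tau\ge2$ the algorithm stops at once, so we assume $\tau<2$.

**Theorem 1.** Let $\Theta=(1+CR^2)/\tau^2$.

(a) For every outcome of its random choices, algorithm SMO stops after finitely many steps at a $\tau$-optimal point.

(b) The expected number of steps is $O\big(l^3\Theta+(l\Theta)^{3/2}\big)$, with an absolute constant. ■

The two modified algorithms of Keerthi et al. (2001) also start at $\alpha=0$ and alternate full passes with inner loops, until a full pass takes no step. Their two thresholds are extreme values of $F$ over a set of *candidates*. This set consists of the free indices, the two indices of the last step, and the indices visited since that step. Initially it holds one example of each class. We need only the following properties, which both algorithms have in exact arithmetic.

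- **(M1)** Every step is taken on a $\tau$-violating pair of candidates. A full pass visits $1,\dots,l$ in order. If the visited index forms a $\tau$-violating pair with a candidate, one step involving that index is taken. Otherwise no step is taken.
- **(M2)** The inner loop visits no bound index. It ends only when no free index forms a $\tau$-violating pair with a candidate.
- **(M3)** Every step, other than one taken on a visit to a bound index, has violation at least half the spread.

**Theorem 2.** For every $n\ge2$ there are an ordered training set of $l=4n+2$ points in the unit ball of $\mathbb R^{3n+1}$ and a number $\tau_0>0$ with the following property. For the linear kernel, $C=1$ and every $0<\tau\le\tau_0$, algorithm SMO and both modified algorithms make more than $2^{n-1}$ full passes. This holds for all random choices and all ways of breaking ties. The coordinates and $\tau_0$ are rational, with bit length polynomial in $n$. ■

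By Theorem 1, any such $\tau_0$ must be exponentially small.

## 3 The Minimization Step.

Since $f$ starts at $0$, decreases, and is at least $-Cl$, its total decrease is at most $Cl$. Also $\|w\|^2\le2Cl$ at all times, so

$$|F_i|\le G:=1+R\sqrt{2Cl}.$$

Let $\delta_0=\min\{\sigma^2/(32R^2),\ \sigma C/8\}$. A step is *large* if it decreases $f$ by at least $\delta_0$, and *small* otherwise. The number of large steps is at most

$$B:=Cl/\delta_0=O(l\Theta).$$

**Lemma 1.** Consider a step with violation $v$, length $t$ and decrease $\delta$. Then: (a) $\delta\ge vt/2$; (b) each $F_r$ changes by at most $R\sqrt{2\delta}$; (c) after the step $0\le F_j-F_i\le v$, and $F_i=F_j$ if the step is unclipped; (d) if $v\ge\sigma/2$, and the step is unclipped or $t\ge C/2$, then the step is large. ■

**Proof.** We have $\delta=vt-\eta t^2/2$ and $\eta t\le v$. Hence $\delta\ge vt/2\ge\eta t^2/2$. The vector $w$ moves by $t\sqrt\eta$, so (a) and (b) follow. The new value of $F_j-F_i$ is $v-\eta t$, which gives (c). An unclipped step has $\delta=v^2/(2\eta)$ with $\eta\le4R^2$. This and (a) give (d). ■

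Part (a) is the basic estimate of Keerthi and Gilbert (2002).

Call a step *closing* if it leaves both of its variables at bounds. The sum of the two variables is conserved, so a closing step is of one of two kinds. In a *swap* both variables start at bounds and $t=C$. In a *cancellation* both start free. A step that starts with two bound variables and is not a swap makes both of them free. We call it a *creation*. A creation is unclipped.

A step is *blind* if it is the first step or if the previous step was closing. Otherwise it is *guided*.

**Lemma 2.** Suppose the last step was not closing. Then a visit to a flagged index takes a step with a free partner and with violation greater than $\sigma$. The receiver of this step has $F\le\beta$. ■

**Proof.** We have $\beta=F_a$ for a free index $a$. Suppose the flagged index has $u_i<C$ and $F_i<\beta-\sigma$. The first partner tried is a free index with the largest $F$; this is $a$ itself if there is only one free index. Its value is at least $\beta$, so the attempt succeeds with violation greater than $\sigma$. In the other case the first partner tried is a free index with the smallest $F$, which is at most $\beta$, and it is the receiver. ■

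In particular, swaps and creations are always blind. By Lemmas 1(d) and 2, a small guided step has $t<C/2$, starts with a free variable, and ends with a bound variable. It is therefore one of the following:

- a *hop*, in which one variable goes from free to bound and the other from bound to free;
- a *merge*, in which both variables start free and exactly one ends at a bound;
- a cancellation.

Blind steps can have arbitrarily small violation. The random start in stage 3 limits the time spent on them. Call a step a *trial* if the previous step was a small swap, the visited index is bound, and stage 3 is reached.

**Lemma 3.** The expected number of trials is at most $lB$. ■

**Proof.** By Lemma 1(d), a small swap has $v<\sigma/2$. It leaves one variable at $u=C$ and one at $u=0$. By Lemma 1(c), both have $F$ within $\sigma/4$ of the new threshold. Any flagged index therefore forms a pair of violation greater than $\sigma/2$ with one of the two. So the next visit to a flagged index takes a step, and whether this step is a trial is known before the start of stage 3 is drawn.

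In a trial, stage 3 starts at that partner with probability $1/l$. Both variables are then bound, so the step is unclipped or has $t=C$. By Lemma 1(d) it is large. Thus each trial is large with conditional probability at least $1/l$. There are at most $B$ large steps, and summing over the steps proves the lemma. ■

## 4 Proof of the Convergence Theorem.

Consider the first $N$ steps of any run. Let $A$ be the number of small guided steps that are hops or cancellations. Let $Z$ be the number of creations and $W$ the number of swaps. Call the remaining steps *irregular*, and let $X$ be their number. Then $N=A+X+Z+W$.

We first count free variables, as Keerthi and Gilbert do. The additional point is that a blind step is paid for by the cancellation that led to it.

**Lemma 4.** $X\le2B+2$ and $Z\le A+X+1$. ■

**Proof.** An irregular step is one of the following:

- a large guided step, of which there are at most $B$;
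- a small guided merge, of which there are $D$, say;
- a blind cancellation, of which there are $V$;
- a blind non-closing step that starts with a free variable, of which there are $Y$.

Let $E$ be the number of guided cancellations, large or small. A blind non-closing step is either the first step or follows a maximal string of closing steps. Such a string begins with the first step or with a guided step, and a guided closing step is a cancellation. Hence

$$Y+Z\le E+1.\tag{2}$$

Since $E\le A+X$, the second claim follows.

The number of free variables is zero at the start and is never negative. A step that starts with a free variable raises this number by at most one, and a hop does not change it. Using (2),

$$0\le B+Y+2Z-2E-2V-D\le B+2-Y-2V-D.$$

So $D+V+Y\le B+2$, which gives the first claim. ■

This count does not limit hops, or cancellations that alternate with creations. For those we use a potential.

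**Lemma 5.** $\sigma A\le lG+4GX+lR\sqrt{2ClN}$. ■

**Proof.** Let $\chi(u)=1$ for $0<u<C/2$, let $\chi(u)=-1$ for $C/2<u<C$, and let $\chi(u)=0$ otherwise. Define

$$\Psi=\sum_r\chi(u_r)F_r .$$

Write $\chi_r=\chi(u_r)$, and use primes for values after a step on $(i,j)$. By Lemma 1(b), $\Psi'-\Psi$ differs by at most $lR\sqrt{2\delta}$ from each of the two sums

$$\Sigma=\sum_{r\in\{i,j\}}(\chi_r'-\chi_r)F_r,\qquad \Sigma'=\sum_{r\in\{i,j\}}(\chi_r'-\chi_r)F_r' .$$

In a step counted by $A$ we have $t<C/2$. The receiver moves from $0$ to $t$ or from $C-t$ to $C$, so $\chi_i$ rises by one. In the same way $\chi_j$ falls by one. Hence $\Sigma=F_i-F_j<-\sigma$.

In a swap, $\Sigma=0$. In a creation, $F_i'=F_j'$ and $\chi(t)+\chi(C-t)=0$, so $\Sigma'=0$. In an irregular step, $\Sigma\le4G$.

Initially $\Psi=0$, and always $\Psi\ge-lG$. By the Cauchy–Schwarz inequality, the sum of $\sqrt{2\delta}$ over the $N$ steps is at most $\sqrt{2ClN}$. Adding the changes of $\Psi$ proves the lemma. ■

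We can now prove Theorem 1. Put $U=A+X+1$. We have $G/\sigma=O(\sqrt{l\Theta})$ and $l+B=O(l\Theta)$. Lemmas 4 and 5 give, for an absolute constant $c$,

$$U\le c\,(l\Theta)^{3/2}+c\sqrt{l^3\Theta N},\qquad N\le2U+W.\tag{3}$$

A maximal string of consecutive swaps begins with the first step or follows a cancellation. So there are at most $U$ such strings. Within one string the free variables are fixed and $f$ strictly decreases, so the string has fewer than $2^l$ steps. Thus $N\le(2^l+2)U$. Together with (3), this bounds $N$ in terms of $l$ and $\Theta$ alone. Every run therefore has finitely many steps, and the algorithm stops.

The last full pass takes no step. If $(i,j)$ is a violating pair at the final point, then neither index is flagged, since otherwise stage 3 at the latest would have produced a step. Hence $F_j-F_i\le2\sigma=\tau$. This proves part (a).

Now let $N$ be the total number of steps and $W'$ the number of trials. A swap is the first of its string, or follows a large swap, or is a trial. So $W\le U+B+W'$ and $N\le3U+B+W'$. We substitute (3) and use $b\sqrt N\le(N+b^2)/2$ to get

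$$N\le6c\,(l\Theta)^{3/2}+9c^2\,l^3\Theta+2B+2W'.$$

Part (b) follows from Lemma 3. ■

## 5 A Quadratic Klee–Minty Cube.

The lower bound starts from a weighted least squares version of the Klee–Minty cube. We use the form of the cube given by Kitahara and Mizuno (2011). Let $m=2n$ and $\mu=4^{-(n+3)}$. For $\xi\in\mathbb R^m$ put $h_0=0$ and

$$h_j=\xi_2+\xi_4+\dots+\xi_{2j},\qquad r_j=2^j-1-2h_{j-1}-\xi_{2j-1}-\xi_{2j},\qquad T(\xi)=\tfrac12\sum_{j=1}^n\mu^jr_j^2 .$$

**Lemma 6.** Let $L=2^{n-1}+n-1$. There are points $\xi^0=0,\xi^1,\dots,\xi^L\ge0$ with supports $J_0,\dots,J_L$, and indices $k_s\notin J_s$ for $s<L$, with the following properties.

(a) $\partial_qT(\xi^s)=0$ for $q\in J_s$.

(b) $\partial_{k_s}T(\xi^s)<0$, and $\partial_qT(\xi^s)>0$ for all $q<k_s$ outside $J_s$.

(c) Suppose $J\subseteq J_s\cup\{k_s\}$, that $\xi\ge0$ vanishes outside $J$, that $\partial_qT(\xi)=0$ for $q\in J$, and that $T(\xi)<T(\xi^s)$. Then $J=J_{s+1}$ and $\xi=\xi^{s+1}$. ■

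**Proof.** A *$j$-basis* is a set that contains exactly one of $2i-1$ and $2i$ for each level $i\le j$, and nothing else. Its *vertex* is the vector supported on it with $r_1=\dots=r_j=0$. Its *height* is the value of $h_j$ at the vertex.

At a vertex, $h_i=h_{i-1}$ if the basis contains $2i-1$, and $h_i=2^i-1-h_{i-1}$ if it contains $2i$. So the height is a bijection from the $j$-bases to $\{0,\dots,2^j-1\}$, and the vertex is positive on its basis.

A *flip* exchanges the two indices of one level. We claim that if the height is not maximal, the lowest flip that raises it does so by exactly one. Likewise, if the height is positive, the lowest flip that lowers it does so by exactly one. Use induction on $j$. If the basis contains $2j-1$, its height is that of its $(j-1)$-basis. The claims then follow from the induction hypothesis, except for raising the height from $2^{j-1}-1$. In that case only the flip at level $j$ raises it, and the result is $2^{j-1}$. If the basis contains $2j$, the same argument applies with raising and lowering exchanged.

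Suppose now that $J_s$ is a $j$-basis with $j<n$, and that $\xi^s$ satisfies (a). This holds for $s=0$. By convexity, $\xi^s$ minimizes $T$ among all vectors that vanish outside $J_s$. Comparison with the vertex gives $T(\xi^s)\le(4\mu)^{j+1}$.

Let $\xi\ge0$ satisfy $T(\xi)\le T(\xi^s)$. For $i\le j$ we get $r_i^2\le2\cdot4^n\mu<1/16$, and hence $h_i\le2^i-1-h_{i-1}-r_i\le2^i-3/4$. It follows that

$$\xi_{2i-1}+\xi_{2i}\ge1/4\qquad(1\le i\le j).\tag{4}$$

If in addition $\xi$ vanishes beyond index $2j$, then $r_i\ge1/2$ for all $i>j$. Consider a flip of $J_s$ that brings in the index $q$, changes the vertex by $d$, and changes the height by $\Delta\ne0$. The vector $d$ is supported in $J_s\cup\{q\}$, has $d_q>0$, and does not change $r_1,\dots,r_j$. So for such $\xi$,

$$\nabla T(\xi)\cdot d=-2\Delta\sum_{i>j}\mu^ir_i\ne0.\tag{5}$$

By (a) and (5), $\partial_qT(\xi^s)$ has the sign of $-\Delta$. There are two cases.

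*Case 1. The height of $J_s$ is not maximal.* Let $J_{s+1}$ be the result of the lowest flip that raises the height, and let $k_s$ be the entering index.

*Case 2. The height of $J_s$ is maximal.* Let $k_s=2j+1$ and $J_{s+1}=J_s\cup\{k_s\}$. This is a $(j+1)$-basis of the same height. Here $\partial_{k_s}T(\xi^s)=-\mu^{j+1}r_{j+1}<0$.

Part (b) holds in both cases. Let $J$ and $\xi$ be as in (c). Then $k_s\in J$, because $T(\xi)<T(\xi^s)$. By (4), $J$ meets every level $i\le j$. In case 1, (5) shows that $J\ne J_s\cup\{k_s\}$. Hence $J=J_{s+1}$ in both cases.

Define $\xi^{s+1}$ as a minimizer of $T$ over the nonnegative vectors that vanish outside $J_s\cup\{k_s\}$. By (b), it meets the hypotheses of (c) with $J$ equal to its support. So its support is $J_{s+1}$, and it satisfies (a). The residuals are triangular on a basis, so $T$ is strictly convex on the vectors supported there. This gives $\xi=\xi^{s+1}$ in (c).

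We stop at the first $n$-basis. Case 2 occurs $n$ times. For $1\le j<n$, case 1 raises the height from $2^{j-1}-1$ to $2^j-1$ in $2^{j-1}$ moves. The total is $L$. ■

Choose $\Lambda\ge1$ so that all nonzero numbers $\xi^s_q$ and $|\partial_qT(\xi^s)|$ lie in $[1/\Lambda,\Lambda]$, and so that every $\xi\ge0$ with $T(\xi)\le1$ has coordinates at most $\Lambda$. By Cramer's rule and the definition of $T$, we can take $\Lambda\le2^{\mathrm{poly}(n)}$. Note also that $T(\xi^s)\le T(0)<1/2$.

## 6 Proof of the Lower Bound.

The construction has a small rational parameter $\rho>0$. In this section the constants in $O(\cdot)$ are at most $2^{\mathrm{poly}(n)}$, and they do not depend on $\rho$, $\tau$ or the run. We take $\rho=2^{-\mathrm{poly}(n)}$ small enough for the comparisons below.

There are $2m+1$ positive examples, followed by one negative example. In the order of the training set, the positive multipliers are named

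$$z_0,\ \ x_1,\dots,x_m,\ \ z_1,\dots,z_m .$$

We use the same names for the examples, and we call the $z_a$ *reservoirs*. Let $\bar z$ be their mean, and define

$$x_0=\sum_{a=0}^mz_a-1,\qquad e_j=x_j-\rho(z_j-\bar z)\quad(0\le j\le m),$$

$$\xi_q=x_q/\rho^{\,m+2-q}\quad(1\le q\le m),\qquad S=\rho^{2m+4}\,T(\xi),\qquad \Phi=\tfrac12\|e\|^2+S .$$

The function $2\Phi$ is a sum of $3n+1$ squares of rational affine functions. So $\Phi=\frac12\|\sum_{i<l}\alpha_ip_i-p_l\|^2$ for rational vectors $p_1,\dots,p_l$ of norm $O(1)$. The training points are $\phi_i=\varepsilon p_i$, where $\varepsilon=2^{-\mathrm{poly}(n)}$ is chosen so that $\|\phi_i\|\le1/4$.

In each algorithm the first step is on examples $1$ and $l$, and it sets $z_0=\alpha_l=1$. At every feasible point $\|w\|\le1/2$, so $F_l\ge7/8$ and $F_i\le-7/8$ for $i<l$. Example $l$ can now only receive, so it is never again in a violating pair.

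From then on the positive multipliers sum to one, $\sum_je_j=0$ and $f=\varepsilon^2\Phi-2$. For positive examples we replace $F_i$ by $(F_i+1)/\varepsilon^2$, which is the derivative of $\Phi$. We rescale $\beta$ in the same way, and the tolerance becomes $\tau'=\tau/\varepsilon^2$. In these units,

$$F(x_q)=e_q+\partial S/\partial x_q,\qquad F(z_a)=e_0-\rho e_a .\tag{6}$$

We have $\partial S/\partial x_q=\rho^{m+2+q}\,\partial_qT$, and the second derivatives of $S$ are $O(\rho^2)$.

If $\Phi\le\rho^{2m+4}$, then all $x_j$ and $e_j$ are $O(\rho^2)$. Hence $z_a=1/(m+1)+O(\rho)$ for all $a$. In this region all reservoirs are free, every possible giver is free, and no step is closing. Let $\alpha^s$ be the point with $\xi=\xi^s$ and $e=0$. It is feasible, and $\Phi(\alpha^s)<\rho^{2m+4}/2$.

**Lemma 7.** There is $\Gamma\le2^{\mathrm{poly}(n)}$ with the following property. Let $\alpha$ be feasible with $\alpha_l=1$, with nonempty free set $I$, and with spread at most $\tau'<1/\Gamma$. Then some feasible point within distance $\Gamma\tau'$ of $\alpha$ agrees with $\alpha$ outside $I$ and has equal values of $F$ on $I$. ■

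**Proof.** Fix the variables outside $I$. Minimizing the largest difference of $F$ on $I$ is a linear program with data of polynomial bit length. Its value is either zero or at least $2^{-\mathrm{poly}(n)}$. For a suitable $\Gamma$ it is therefore zero, and the desired points form a nonempty polyhedron.

By Hoffman (1952), the distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities. For rational data, the logarithm of this constant is polynomially bounded in their bit length (Schrijver, 1986, chapter 10). ■

Here $\Gamma\ge1$ is chosen after $\rho$. We fix $\tau_0$ so that $\tau\le\tau_0$ implies $\Gamma\tau'\le\rho^{4m+5}$.

A *round* is a full pass together with the inner loop that follows it. Every round ends, by Theorem 1 for Platt's algorithm and by the theorem of Keerthi and Gilbert for the modifications. It ends with spread at most $\tau'$. For the modifications this is (M2). For Platt's algorithm it follows from Lemma 2, provided the last step was not closing.

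Say that a round *ends in state $s$* if its final point is within $\Gamma\tau'$ of $\alpha^s$, and the free examples are exactly the reservoirs and the $x_q$ with $q\in J_s$.

**Lemma 8.** The first round ends in state $0$. ■

**Proof.** After the first step, (6) gives $F(z_0)<0$ and $F(x_q)=\rho/(m+1)+O(\rho^{m+3})>0$. The only possible giver is $z_0$, so the visits to $x_1,\dots,x_m$ take no step.

While all $x_q$ vanish, $F(z_a)-F(z_b)=\rho^2(z_a-z_b)$. A step between two reservoirs therefore replaces both multipliers by their mean. The visit to $z_1$ takes such a step with $z_0$. In Platt's algorithm $z_1$ is flagged because the threshold is still the mean of the values at examples $1$ and $l$.

During this pass every positive reservoir is at least $2^{-m}$, and $\rho^22^{-m}>\tau'$. So each later reservoir is averaged with a positive one when it is visited. By Lemma 2, or by (M1) and (M2), the inner loop takes only steps between reservoirs, and they remain free.

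At the end, Lemma 7 gives a nearby point with all $x_q$ zero and all reservoirs equal. This point is $\alpha^0$. ■

**Lemma 9.** If a round ends in state $s<L$, then the next full pass takes a step, and its round ends in state $s+1$. ■

**Proof.** Write $J=J_s$ and $k=k_s$. Let $g_q$ be the value of $\partial S/\partial x_q$ at $\alpha^s$, and put $v=-g_k>0$. Call $x_q$ *blocked* if $q<k$ and $q\notin J$. By Lemma 6,

$$g_q=0\ \ (q\in J),\qquad g_q\ge \frac{v}{\rho\Lambda^2}\ \ (x_q\text{ blocked}),\qquad g_q=O(\rho v)\ \ (q>k).$$

Also $\rho^{2m+2}/\Lambda\le v\le\Lambda\rho^{m+3}$, so $\Gamma\tau'=O(\rho v^2)$. At the start of the round every free multiplier is at least $\rho^{m+1}/(2\Lambda)$, which exceeds any $O(v)$ quantity. Throughout the round $\Phi\le\rho^{2m+4}$.

*Local estimates.* Assign *site* $q$ to $x_q$ and site $0$ to every reservoir. Define $\lambda_k=e_k-v$, and $\lambda_j=e_j$ for $j\ne k$. Then

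$$\sum_{j=0}^m\lambda_j=-v.\tag{7}$$

A pair of examples at different sites has curvature $\eta=2+O(\rho)$ in the present units. A step of length $t$ on such a pair adds $t$ to $\lambda$ at the receiver's site and subtracts $t$ at the giver's site, with an error $O(\rho t)$ in each coordinate.

Suppose the steps taken so far in the round have total length at most $10(m+1)v$. Then $e=O(v)$, and

$$e_q=x_q+O(\rho v)\qquad(1\le q\le m,\ q\notin J).\tag{8}$$

By (6), every positive example that is not blocked satisfies

$$F=\lambda_{\text{site}}+O(\rho v).\tag{9}$$

A blocked example has a larger $F$ than all of these. So it is in no violating pair and stays at zero. Convexity of $S$ and (8) give $S\ge S(\alpha^s)-ve_k-O(\rho v^2)$. Therefore

$$\Phi(\alpha^s)-\Phi\le\tfrac12\big(v^2-\|\lambda\|^2\big)+O(\rho v^2).\tag{10}$$

Since $\Phi$ decreases, it follows that $\|\lambda\|\le v+O(\rho v)$. By (1) and (9), a further step between different sites has length at most $v$.

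The visits to $x_1,\dots,x_m$ take at most $m$ steps, all between different sites. We show next that the visit to $z_0$ takes none. So (8)–(10) hold until $x_m$ has been visited.

*The first step.* The inner loop has just ended. In Platt's algorithm no free example is flagged, by Lemma 2. In the modifications no two candidates form a $\tau$-violating pair, by (M2) and the fact that every giver is free. The bound examples visited before $x_k$ are blocked. Hence nothing happens until $x_k$ is visited.

At that visit $F(x_k)=-v+O(\rho v)$, while all free examples have $F=O(\rho v)$. So $x_k$ takes an unclipped step with a free giver. From then on

$$\Phi\le\Phi(\alpha^s)-v^2/8.\tag{11}$$

We claim that the round ends with $x_q=0$ for every $q\ge1$ outside $J\cup\{k\}$. The reason differs between the algorithms.

*Case 1. Platt's algorithm.* Here the displaced threshold hides the other violators. We prove the following by induction, for the steps taken up to and including the visit to $x_m$. After the $r$-th step, $x_k$ is the only initially bound example that has moved, and

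$$-v/2-O(\rho v)\le\lambda_j\le O(\rho v)\ \ \text{for all } j,\qquad \beta\le-2^{-r}v+O(\rho v).\tag{12}$$

Up to $O(\rho v)$, an unclipped step between two sites replaces both values of $\lambda$ by their mean and sets $\beta$ to that mean. This gives (12) for $r=1$.

Assume (12). By (8) and (9), a bound $x_q$ with $q>k$ has $F=O(\rho v)$. Since $r\le m$, this exceeds $\beta$, so $x_q$ is not flagged. By Lemma 2, the next step joins two free examples.

That step is unclipped. The initially free multipliers are too large to be emptied. By (8) and (12), averaging leaves $x_k\ge v/2-O(\rho v)$. The receiver has $F\le\beta$ by Lemma 2, and the giver has $F\le O(\rho v)$. So the new threshold is at most $\beta/2+O(\rho v)$, and the induction continues.

After the visit to $x_m$, no bound positive example is visited in this round, and all partners are free by Lemma 2. This proves the claim.

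*Case 2. The modified algorithms.* Here other violators may enter, but they are driven back to zero. Consider the first moment, after the visit to $x_m$, at which the spread is at most $\theta v$, where $\theta=1/(2m+2)$. This moment comes no later than the end of the round.

Between the visit to $x_m$ and that moment, every step has violation at least $\theta v/2$, by (M3). As long as (9) holds, such a step joins different sites and so has length $t\le v$. By Lemma 1(a) it decreases $\Phi$ by at least $\theta vt/4$. By (10) the total decrease is at most $v^2$, so these steps have total length at most $8(m+1)v$. By induction the total length in the round stays below $9(m+1)v$, and (8)–(10) remain valid up to the chosen moment.

At that moment $x_k>0$. Otherwise $\lambda_k=-v+O(\rho v)$, and (10) would contradict (11). By (8), each bound $x_q$ has $\lambda_q=O(\rho v)$. So by (7) and (9), some free example has $F\le-2\theta v+O(\rho v)$. Every free example then has $F\le-\theta v+O(\rho v)$.

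On the other hand, each $x_q$ with $q\notin J\cup\{k\}$ is blocked or satisfies $F=x_q+O(\rho v)\ge-O(\rho v)$. Such an example is therefore not free, and it is in no violating pair. The next step, if there is one, does not involve it, and after that step it is not a candidate. It is not visited again in this round. This proves the claim.

*The end of the round.* The final free set consists of the reservoirs and the $x_q$ with $q$ in some set $J'\subseteq J\cup\{k\}$. Let $\alpha'$ be the nearby point given by Lemma 7.

At $\alpha'$ all reservoirs have the same $F$. By (6) all $e_a$ are equal, and since their sum is zero, $e=0$. Then (6) gives $\partial_qT=0$ for $q\in J'$. From (11) and $\Gamma\tau'=O(\rho v^2)$ we get $\Phi(\alpha')<\Phi(\alpha^s)$, so $T$ is smaller at $\alpha'$ than at $\alpha^s$. Lemma 6(c) now gives $J'=J_{s+1}$ and $\alpha'=\alpha^{s+1}$. ■

By Lemmas 8 and 9, each algorithm makes at least $L+1=2^{n-1}+n$ full passes. The numbers $\mu$, $\rho$, $\varepsilon$ and $\tau_0$ have bit length polynomial in $n$, and so do the training points. This proves Theorem 2. ■

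## 7 Extensions.

The lower bound is not caused by slow convergence of the inner loop. Suppose Platt's inner loop is replaced by exact minimization of $f$ over the multipliers that are free at its start, with $\beta$ then reset to the common value of $F$ on the free indices. The first round ends at $\alpha^0$. Case 1 of Lemma 9 applies as before, since the new inner loop does not increase $f$ and moves no initially bound multiplier. So more than $2^{n-1}$ full passes are still needed.

The value $C=1$ is not special. Multiplying the training points by $C^{-1/2}$ and the multipliers by $C$ leaves every $F_i$ unchanged and gives the same run.

Part (a) of Theorem 1 also holds with an arbitrary linear term in $f$, an arbitrary right side in the equality constraint, and any feasible starting point and initial threshold. Compactness supplies finite bounds on the total decrease and on $|F_i|$. The counts in Lemmas 4 and 5 gain terms of at most $l$ and $lG$ for the initial state, and nothing else changes. Thus the rules of section 2 also terminate on the one-class $\nu$-SVM dual and on the regression dual written with $2l$ variables.

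## 8 Conclusion.

In exact arithmetic, Platt's single threshold does not prevent termination, and the expected number of steps is polynomial in $l$, $CR^2$ and $1/\tau$. The two-loop heuristic, with one threshold or two, can need exponentially many passes when the tolerance is small.

We have not shown that the exponent $3$ in Theorem 1 is best possible, or that a polynomial bound holds without the random start in stage 3. Theorem 2 uses a prescribed order of the examples, and we do not know whether it survives a random shuffle.
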